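# A Forward-Backward Greedy Algorithm with the Optimal Signal-to-Noise Threshold for Convex Smooth Functions over a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex smooth function $Q$ over vectors with at most $k$ nonzero entries. Let $\bar\beta$ be the solution and $\eta=\|\nabla Q(\bar\beta)\|_\infty$. Let $\mu$ be the restricted strong convexity constant of order $s$, $L$ the coordinatewise smoothness constant, and $\kappa=L/\mu$. Liu, Fujimaki and Ye bounded the errors of the forward-backward greedy algorithm (FoBa) by the number of entries of $\bar\beta$ below $8\kappa\eta/\mu$, with factors $\kappa^2$ in the bounds. We analyze a variant, FoBa-env, and obtain three results. 1) Under a weaker hypothesis, all these factors of $\kappa$ disappear. 2) Polynomially many convex refits solve the problem exactly once the nonzero entries of $\bar\beta$ exceed $(1+o(1))\frac{s-k}{\mu s-Lk}\,\eta$, where $k\to\infty$ with $\kappa$ and $s/k>\max\{2,\kappa\}$ fixed. 3) This threshold is optimal, including its constant. Below it, every algorithm needs $d^{\Omega(k)}$ queries in dimension $d$, and explicitly given instances cannot be solved in polynomial time unless NP = RP.

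## 1 Introduction

Selecting $k$ out of $d$ features under a convex smooth loss leads to the problem

$$\bar\beta\in\arg\min_\beta\ Q(\beta)\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{1}$$

Since (1) is NP-hard, an efficient method is judged by its estimation error, its objective error and the number of features it gets wrong. One also wants to know when all three vanish.

The forward-backward greedy algorithm was introduced for least squares by T. Zhang (2011) and extended to general losses by Jalali et al. (2011). Liu, Fujimaki and Ye (2014) showed that its three errors are proportional to the number of weak entries of $\bar\beta$. In particular, (1) becomes tractable when the ratio of the smallest nonzero entry to $\|\nabla Q(\bar\beta)\|_\infty$ is large. Their bounds, and the ratio they require, grow with the restricted condition number. This paper removes that growth and determines the ratio at which (1) becomes tractable.

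**Error Bounds Free of the Condition Number.** We keep the gradient-based forward step of FoBa, but refit with a concave penalty whose level is set by the current iterate. The resulting algorithm needs restricted strong convexity of order $s=O(\kappa k)$, and it does not need the noise level. Under the hypothesis of Liu et al., its bounds hold with small absolute constants.

**The Exact Threshold for Solving (1).** The algorithm returns $\bar\beta$ when the signal-to-noise ratio exceeds an explicit quantity asymptotic to $(s-k)/(\mu s-Lk)$. We prove a lower bound for all algorithms at the same value.

### 1.1 Notation

The function $Q:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable, and $1\le k<d$. We write $e_j$ for the $j$th basis vector, $\mathbf 1_S$ for the indicator vector of $S$, $\|\cdot\|$ for the Euclidean norm, and $A-B$ for set difference. Let $\bar F=\operatorname{supp}(\bar\beta)$. As in Liu et al., we take $|\bar F|=k$. Put

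$$\eta=\|\nabla Q(\bar\beta)\|_\infty,\qquad \bar\beta_{\min}=\min_{j\in\bar F}|\bar\beta_j|.$$

Let $\mathcal D_s=\{\beta:\|\beta\|_0\le s,\ Q(\beta)\le Q(0)\}$. We assume that there are constants $0<\mu\le L$ such that, for all $\beta\in\mathcal D_s$,

$$Q(\beta+v)\ge Q(\beta)+\langle\nabla Q(\beta),v\rangle+\tfrac\mu2\|v\|^2\qquad(\|v\|_0\le s),\tag{2}$$

$$Q(\beta+xe_j)\le Q(\beta)+x\nabla_jQ(\beta)+\tfrac L2x^2\qquad(x\in\mathbb R,\ 1\le j\le d).\tag{3}$$

Liu et al. write $\rho_-(s)$ for $\mu$ and $\rho_+(1)$ for $L$. We do not use their smoothness constant $\rho_+(s)\ge L$ of order $s$. With $\kappa=L/\mu$, our only condition on $s$ is

$$s\ge2k\quad\text{and}\quad\alpha:=\frac{(\kappa-1)k}{s-k}+\frac3{s-2k+1}<1.\tag{4}$$

It implies $s>\kappa k$. The key quantities are

$$\rho_*=(1-\alpha)\mu=\frac{\mu s-Lk}{s-k}-\frac{3\mu}{s-2k+1},\qquad\gamma_*=\frac{\eta}{\rho_*}.$$

## 2 Related Work

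Among greedy and thresholding methods, Axiotis and Sviridenko (2021) approach the value $Q(\bar\beta)$ with $O(\kappa k)$ features. Their support recovery condition uses the Euclidean norm of the $s$ largest gradient entries, which can be of order $\sqrt s\,\eta$. Exchanging one feature for another at a fixed cardinality, as our algorithm does, goes back to Shalev-Shwartz et al. (2010) and Jain et al. (2011).

Concave penalties, such as the minimax concave penalty (MCP) of C.-H. Zhang (2010), recover the support once the signal is a sufficiently large multiple of the noise level. See T. Zhang (2013), Wang et al. (2014), Loh and Wainwright (2017), and Feng and Zhang (2019). The last of these treats least squares under a restricted eigenvalue condition alone, with errors governed by the number of weak signals. Thus the order $\eta/\mu$ is known in related settings. These papers do not determine the threshold for (1).

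The closest results are two sufficient conditions.

- For objectives with a ridge term $\frac\mu2\|\beta\|^2$, the Boolean relaxation of Pilanci et al. (2015) is exact when $\bar\beta_{\min}>\eta/\mu$. This uses strong convexity in all directions.
- For least squares with normalized columns, $s=2k$ and $\kappa<2$, Carlsson et al. (2020) certify a local minimizer of a quadratic envelope as globally optimal when $\bar\beta_{\min}>\eta/(2\mu-L)$.

These are the endpoints $s=\infty$ and $s=2k$ of our formula. We use the envelope of Carlsson et al., with curvature $\mu$ in place of $L$. We also borrow their device of comparing gradient steps taken from two stationary points.

On the negative side, Y. Zhang et al. (2014) and Gao and Aragam (2025) give conditional lower bounds for sparse regression in terms of the restricted eigenvalue. Lin et al. (2026) show, under a small-set expansion hypothesis, that the exponent of $\kappa$ in the sparsity $O(\kappa k)$ cannot be lowered. Our lower bound hides a set inside a symmetric function, in the tradition of Nemhauser and Wolsey (1978). Turning such a query bound into computational hardness by list decoding is an idea of Dobzinski and Vondrák (2012).

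## 3 The Envelope FoBa Algorithm

The MCP at level $t\ge0$ is $p_t(x)=t|x|-x^2/2$ for $|x|\le t$, and $p_t(x)=t^2/2$ otherwise. For a set $B$ of fewer than $k$ *protected* features, define

$$P_B(\beta,t)=\sum_{j\notin B}p_t(\beta_j)-(k-|B|)\frac{t^2}2,$$

$$\phi_B(\beta,t)=\partial_tP_B(\beta,t)=\sum_{j\notin B}\min\{|\beta_j|,t\}-(k-|B|)t.$$

As a function of $t$, $\phi_B$ is concave and piecewise linear, vanishes at $0$, and tends to $-\infty$. Let $\tau_B(\beta)$ be its largest zero, which can be found by sorting. This level maximizes $P_B(\beta,\cdot)$. Set

$$G_B(\beta)=Q(\beta)+\mu\max_{t\ge0}P_B(\beta,t).$$

We drop the subscript when $B=\emptyset$. The penalty in $G$ is the quadratic envelope of the constraint in (1). It equals $\mu/2$ times the difference between the squared $k$-support norm (Argyriou et al., 2012) and $\|\beta\|^2$, although we will not need this identity.

For $B\subseteq F$ and $|F|\le s$, let $\operatorname{Fit}(F,B)$ be any minimizer of $G_B$ among vectors supported in $F$. We have $G_B\ge Q$ and $G_B(0)=Q(0)$, so by (2) minimizers exist and lie in $\mathcal D_s$. The refit is a convex problem. Indeed, $\|\beta\|^2/2+P_B(\beta,t)$ is convex in $\beta$, and $Q-\frac\mu2\|\cdot\|^2$ is convex on the convex set of points of $\mathcal D_s$ supported in $F$. Like Liu et al., we assume that refits are solved exactly.

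**Algorithm 1 (FoBa-env).** The inputs are $k,s,\mu,L$.

1. Set $\beta=0$.
2. While $\|\nabla Q(\beta)\|_\infty>(1+\alpha)\mu\,\tau(\beta)$, do the following.
   - *Forward step.* Choose $i\in\arg\max_j|\nabla_jQ(\beta)|$. Set $B=\{j:|\beta_j|>\tau(\beta)\}$ and $y=\operatorname{Fit}(\operatorname{supp}(\beta)\cup\{i\},B)$.
   - *Backward step.* Set $F=\operatorname{supp}(y)$. If $|F|>s-k$, delete from $F$ an index $j\in F-B$ with the smallest $|y_j|$. Set $\beta=\operatorname{Fit}(F,\emptyset)$.
3. Return $\hat\beta=\beta$ and the index set $\hat F$ of its $k$ largest entries in magnitude.

Lemma 1 shows that $|B|<k$, so the steps are well defined. Every iterate $\beta$ has at most $s-k$ nonzero entries.

We give each feature a *weight* $z_j=\min\{1,|\hat\beta_j|/\tau(\hat\beta)\}$, and take $z=\mathbf 1_{\hat F}$ if $\tau(\hat\beta)=0$. The weights sum to $k$ and measure how fully each feature has been selected.

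## 4 Theoretical Analysis

We begin with termination and the error bounds. We then give the lower bound and compare with earlier guarantees. All proofs are in the Appendix.

### 4.1 Upper Bounds on the Three Errors

**Theorem 1.** *Under (2)–(4), Algorithm 1 stops after*

$$O\!\left(s^3k\,\log\Big(2+\frac{Q(0)-Q(\bar\beta)+s\eta^2/\mu}{\mu\bar\beta_{\min}^2}\Big)\right)$$

*iterations, where the implied constant is absolute.*

**Theorem 2.** *Assume (2)–(4). For any $\gamma>\gamma_*$, put*

$$c_\gamma=\frac{2\gamma_*}{3(\gamma-\gamma_*)},\qquad\bar\Delta=\sum_{j\in\bar F:\ |\bar\beta_j|<\gamma}(1-z_j)\ \le\ |\{j\in\bar F:|\bar\beta_j|<\gamma\}|.$$

*Then the output of Algorithm 1 satisfies*

$$\begin{aligned}\|\hat\beta-\bar\beta\|^2&\le c_\gamma\gamma^2\bar\Delta,\\ Q(\hat\beta)-Q(\bar\beta)&\le\tfrac32\alpha\mu\,c_\gamma\gamma^2\bar\Delta,\\ |\hat F-\bar F|=|\bar F-\hat F|&\le2(1+c_\gamma)\bar\Delta.\end{aligned}$$

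*The same holds if $\bar F$ is any set of $k$ features and $\bar\beta$ minimizes $Q$ among vectors supported in $\bar F$.*

The algorithm does not use $\gamma$, so one run satisfies these bounds for every $\gamma>\gamma_*$. Lemma 5 gives a more general estimation bound that tolerates a few large entries of $\nabla Q(\bar\beta)$. Taking $\gamma=\bar\beta_{\min}$ makes $\bar\Delta=0$, which gives the following.

**Corollary 1.** *Under (2)–(4), if $\bar\beta_{\min}>\eta/\rho_*$, then Algorithm 1 returns the exact solution of (1).*

When weak entries are present, $\hat\beta$ may have small nonzero entries outside $\hat F$. Maurey-type sampling gives a single vector whose own support is also controlled.

**Corollary 2.** *In the setting of Theorem 2, suppose that (3) holds at all $s$-sparse points. Independently for each $j$, keep feature $j$ with probability $\theta_j=\min\{1,\kappa z_j\}$. Let $\tilde F$ be the kept set, and let $\tilde\beta_j=\hat\beta_j/\theta_j$ on $\tilde F$ and $\tilde\beta_j=0$ elsewhere. Then*

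$$\mathbb E\|\tilde\beta-\bar\beta\|^2\le c_\gamma\gamma^2\bar\Delta,\qquad\mathbb E\,Q(\tilde\beta)-Q(\bar\beta)\le2\mu c_\gamma\gamma^2\bar\Delta,$$

$$\mathbb E|\bar F-\tilde F|\le(1+c_\gamma)\bar\Delta,\qquad\mathbb E|\tilde F-\bar F|\le\kappa(1+c_\gamma)\bar\Delta.$$

### 4.2 A Matching Lower Bound

We allow two kinds of queries. A *point query* returns $Q$ and $\nabla Q$ at any point of $\mathbb R^d$. A *subspace query* names at most $s$ features and returns $Q$ and $\nabla Q$ at all vectors supported on them. One iteration of Algorithm 1, including both refits, costs one subspace query.

**Theorem 3.** *Fix rational numbers $0<\mu<L$ and $r\ge2$. Let $\rho_\infty=(r\mu-L)/(r-1)$, and fix $\rho>\max\{0,\rho_\infty\}$. There is $c_0>0$ such that the following holds for all large $k$ and all primes $q\ge k$, with $d=kq$ and $s=\lfloor rk\rfloor$.*

*Let $\mathcal C$ be the class of convex functions that satisfy (2) and (3) at every point, and for which (1) has a unique solution, with $k$ entries equal to $1$ and $\eta\le\rho$.*

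1. *There is a distribution on $\mathcal C$ under which any randomized algorithm making $T$ queries achieves $\|\hat\beta-\bar\beta\|^2<0.99k$ with probability at most $(T+1)d^{-c_0k}$.*
2. *Suppose $Q$ is given by a program that evaluates $Q$ and $\nabla Q$ to any requested precision in polynomial time. Unless NP = RP, no randomized polynomial-time algorithm finds $\bar F$ with probability at least $2/3$ on all such members of these classes.*

Suppose $r>\max\{2,\kappa\}$. Then (4) holds for large $k$, and $\rho_*\to\rho_\infty>0$. Corollary 1 and Theorem 3 therefore place the boundary between polynomial and exponential query complexity at

$$\frac{\bar\beta_{\min}}{\|\nabla Q(\bar\beta)\|_\infty}=\frac{r-1}{r\mu-L}.$$

Letting $\rho$ approach $\rho_\infty$ also shows that the estimation bound $\frac83\gamma_*^2\bar\Delta$, obtained at $\gamma=2\gamma_*$, is optimal in the worst case within a factor of $3$. If $2\le r\le\kappa$, then $\rho$ may be arbitrarily small, and no fixed signal-to-noise ratio suffices.

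### 4.3 Comparison for General Convex Functions

Theorems 4 and 5 of Liu et al. assume

$$s-k>4\kappa^2\big(\sqrt{\rho_+(s)/\mu}+1\big)^2(k+1).$$

This forces $s-k>16\kappa^2(k+1)$, and hence $\alpha<\frac1{64}+\frac3{32}<\frac18$. So their hypothesis implies ours, with $\gamma_*\le\frac87\eta/\mu$.

The table compares their gradient version FoBa-gdt, at its best admissible tuning, with Theorem 2 at $\gamma=2\gamma_*$. All rows after the first are computed under their hypothesis. In each column, $\bar\Delta$ measures the entries below that column's $\gamma$ that the algorithm misses.

| | FoBa-gdt | FoBa-env |
|---|---|---|
| Required order $s$ | more than $4\kappa^3k$ | about $\max\{2,\kappa\}k$ |
| Weak-entry level $\gamma$ | $8\kappa\,\eta/\mu$ | $2.3\,\eta/\mu$ |
| Squared estimation error | $64\kappa^2\,\eta^2\bar\Delta/\mu^2$ | $3.5\,\eta^2\bar\Delta/\mu^2$ |
| Objective error | $8\kappa^2\,\eta^2\bar\Delta/\mu$ | $0.7\,\eta^2\bar\Delta/\mu$ |
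| Wrong plus missed features | $(16\kappa^2+2)\bar\Delta$ | $6.7\,\bar\Delta$ |
| Exact when $\bar\beta_{\min}$ exceeds | $8\kappa\,\eta/\mu$ | $1.15\,\eta/\mu$ |

A better analysis of their objective-based version, FoBa-obj, could not remove $\kappa$. Take $k=2$, $0<\xi<b<\sqrt\kappa\,\xi$, and

$$Q(\beta)=\tfrac\mu2\|\beta-(b,b,\xi)\|^2+\tfrac{L-\mu}2(\beta_1-\beta_2)^2.$$

Here $\bar\beta=(b,b,0)$ and $\eta=\mu\xi$. FoBa-obj stops when the best single-coordinate decrease falls below a tolerance. That decrease equals $\mu\xi^2/2$ both at $\bar\beta$ and at the origin. Any tolerance that lets the algorithm stop at $\bar\beta$ therefore stops it at the origin.

### 4.4 A Special Case: Least Squares

Let $Q(\beta)=\frac1{2n}\|X\beta-Y\|^2$ with $Y=X\beta^*+\varepsilon$. Assume that $\|\beta^*\|_0=k$, that the columns of $X$ have squared norm $n$ (so $L=1$), and that (2) and (4) hold. The noise entries are independent, centered and $\sigma$-sub-Gaussian.

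Let $\beta^o$ be the least squares fit on $\operatorname{supp}(\beta^*)$. The entries of $\nabla Q(\beta^o)$ and of $\beta^o-\beta^*$ are linear forms in $\varepsilon$, with coefficient norms at most $n^{-1/2}$ and $(n\mu)^{-1/2}$ respectively. By a union bound and the last sentence of Theorem 2, Algorithm 1 returns $\beta^o$ with probability at least $1-2\delta$ whenever

$$\min_{j:\beta^*_j\ne0}|\beta^*_j|>\frac{\sigma}{\rho_*}\sqrt{\frac{2\log(2d/\delta)}n}+\sigma\sqrt{\frac{2\log(2k/\delta)}{n\mu}}.$$

No knowledge of $\sigma$ is needed. For comparison, Theorem 1 of T. Zhang (2013) asks for $126\,\sigma\sqrt{2\log(2d/\delta)/n}$ divided by a lower sparse eigenvalue.

## 5 Conclusion

Refitting with the quadratic envelope gives a forward-backward algorithm whose error bounds carry no factor of the condition number. Its condition for solving (1) exactly is asymptotically the best possible in terms of $\mu$, $L$ and $s/k$. We have not optimized the iteration bound or analyzed inexact refits. Our hard instances are not quadratic and may have large $\rho_+(s)$. Whether the threshold moves for least squares, or under an additional bound on $\rho_+(s)$, is not settled here.

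# Appendix: Proofs

In Appendices A and B we divide $Q$ by $\mu$. This leaves the iterates unchanged and makes $\mu=1$ and $L=\kappa$.

## A Proofs of Termination

Lemmas 1 and 2 describe the penalty and the refit. Lemma 3 bounds the cost of a backward step. Lemma 4 shows that the forward step gains more than this cost.

**Lemma 1.** *Let $|B|<k$.*

*(a) $Q\le G\le G_B$.*

*(b) Let $t_0=\tau_B(\beta)$ and $m_0=k-|B|-|\{j\notin B:|\beta_j|>t_0\}|$. Then $m_0\ge1$, and $\phi_B(\beta,t)\le-m_0(t-t_0)$ for $t\ge t_0$. The entries outside $B$ of magnitude at most $t_0$ have $\ell_1$ norm $m_0t_0$.*

*(c) If $\tau=\tau(\beta)$, $B=\{j:|\beta_j|>\tau\}$ and $m=k-|B|$, then for all $t\ge0$,*

$$Q(\beta)+P_B(\beta,t)\le G(\beta)-\tfrac m2(t-\tau)_+^2.$$

*Proof.* Part (a) follows from $P(\beta,0)=0$ and $p_t\le t^2/2$.

For (b), $-m_0$ is the right slope of $\phi_B(\beta,\cdot)$ at its largest zero, so it is a negative integer. Concavity gives the inequality. The last claim restates $\phi_B(\beta,t_0)=0$.

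For (c), when $t\le\tau$ we have $P_B(\beta,t)=P(\beta,t)\le P(\beta,\tau)$. When $t\ge\tau$, part (b) with no protected features gives $\phi_B(\beta,t)=m(\tau-t)$. Integrating from $\tau$ finishes the proof. ∎

**Lemma 2.** *Let $y=\operatorname{Fit}(F,B)$ and $t=\tau_B(y)$. Then:*

*(a) $\nabla_jQ(y)=-\operatorname{sgn}(y_j)(t-|y_j|)_+$ for $j\in\operatorname{supp}(y)-B$;*

*(b) $G_B(y)\le Q(y')+P_B(y',t)$ for every $y'$ supported in $F$.*

*Proof.* By concavity of $\phi_B(y,\cdot)$, the set of maximizers of $P_B(y,\cdot)$ is either $\{t\}$ or $[0,t]$. In the second case $\phi_B(y,\cdot)$ vanishes on $[0,t]$, so no $|y_j|$ with $j\notin B$ lies in $(0,t)$. For $t'\le t$, the one-sided derivative of $P_B(\cdot,t')$ at $y$ along $\pm e_j$ is then $t'$ if $y_j=0$ and $j\notin B$, and is $0$ otherwise.

In both cases, therefore, the largest such derivative over the maximizers occurs at $t$. By Danskin's theorem, $G_B$ and $Q+P_B(\cdot,t)$ have the same one-sided derivatives at $y$ along $\pm e_j$. For $j\in F$ these are nonnegative, which gives (a).

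It also shows that, on the coordinates in $F$, the vector $y-\nabla Q(y)$ is a subgradient at $y$ of the separable convex function $\|\cdot\|^2/2+P_B(\cdot,t)$. That is,

$$P_B(y',t)\ge P_B(y,t)-\langle\nabla Q(y),y'-y\rangle-\tfrac12\|y'-y\|^2.$$

Adding (2) at $y$ gives (b). ∎

Now fix one iteration, which starts at $\beta$ and produces $B$ and $y$. Write

$$\tau=\tau(\beta),\qquad m=k-|B|,\qquad t=\tau_B(y),\qquad g=\|\nabla Q(\beta)\|_\infty>(1+\alpha)\tau.$$

Let $y^-$ be $y$ with the deleted entry, if there is one, set to zero. The next iterate $\beta^+$ satisfies $G(\beta^+)\le G(y^-)\le G_B(y^-)$.

**Lemma 3 (Backward step).** *There is an integer $m'\in[1,m]$ such that, with $h=m'/(s-2k+m')$,*

$$G(\beta^+)\le G_B(y)+\tfrac12\big(\kappa-1+\tfrac1{m'}\big)h^2t^2.$$

*Proof.* If nothing is deleted, take $m'=1$. Otherwise $\operatorname{supp}(y)=\operatorname{supp}(\beta)\cup\{i\}$ has $s-k+1$ elements and contains $B$. Let $x>0$ be the magnitude of the deleted entry. Let $t'=\tau_B(y^-)$, and let $m'$ be the integer $m_0$ of Lemma 1(b) for $y^-$.

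Outside $B$, the vector $y^-$ has $s-2k+m$ nonzero entries, of which $m-m'$ exceed $t'$ in magnitude. The other $s-2k+m'$ magnitudes are each at least $x$ and sum to $m't'$. Hence $x\le ht'\le t'$.

It follows that $\phi_B(y,\cdot)=\phi_B(y^-,\cdot)+x$ on $[t',\infty)$. So $\phi_B(y,t')=x$ and $t>t'$, and Lemma 1(b) gives $t-t'\le x/m'$. Concavity of $\phi_B(y,\cdot)$ gives

$$P_B(y,t)-P_B(y,t')\ge\tfrac12x(t-t').$$

Also $P_B(y^-,t')=P_B(y,t')-t'x+x^2/2$. By (3) and Lemma 2(a), $Q(y^-)\le Q(y)+(t-x)x+\kappa x^2/2$. Combining these three relations,

$$G_B(y^-)-G_B(y)\le\tfrac{\kappa-1}2x^2+\tfrac12x(t-t')\le\tfrac12\big(\kappa-1+\tfrac1{m'}\big)x^2.$$

The claim follows from $x\le ht$. ∎

**Lemma 4 (Forward step).** $G(\beta)-G(\beta^+)\ge g^2/(32s^2)$.

*Proof.* By Lemma 2(a), $|\nabla_jQ(\beta)|\le\tau$ on $\operatorname{supp}(\beta)$, so $\beta_i=0$. For $x\ge0$, apply Lemma 2(b) to $y'=\beta-x\operatorname{sgn}(\nabla_iQ(\beta))e_i$. With (3) and Lemma 1(c), this gives

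$$G(\beta)-G_B(y)\ge\tfrac m2\zeta^2+gx-\tfrac\kappa2x^2-p_t(x),\qquad\zeta=(t-\tau)_+.\tag{5}$$

Take $m'$ and $h$ from Lemma 3, and let $n_0=s-2k+1$. Then

$$\frac1{n_0}\le h\le\frac k{s-k}\le1,\qquad\frac h{m'}\le\frac1{n_0}.$$

*Case $t\ge g/4$.* Choose $x=ht$, so that $p_t(x)=tx-x^2/2$. We have

$$g-t\ge\alpha t-(1+\alpha)(t-\tau)\ge\alpha t-2\zeta.$$

By (5), Lemma 3 and $m\ge m'$,

$$\begin{aligned}G(\beta)-G(\beta^+)&\ge\tfrac{m'}2\zeta^2-2\zeta ht+\alpha ht^2-\big(\kappa-1+\tfrac1{2m'}\big)h^2t^2\\&\ge ht^2\Big[\alpha-(\kappa-1)h-\frac{5h}{2m'}\Big]\\&\ge\frac{t^2}{2n_0^2}\ \ge\ \frac{g^2}{32s^2}.\end{aligned}$$

The second line minimizes over $\zeta$, and the third uses the definition of $\alpha$.

*Case $t<g/4$.* Choose $x=(g-t)/\kappa$ and use $p_t(x)\le tx$. The right side of (5) is then at least $9g^2/(32\kappa)$. Since $\kappa h\le\alpha+h\le2$, the cost in Lemma 3 is at most $\kappa h^2t^2/2\le g^2/(8\kappa)$. The net decrease is at least $5g^2/(32\kappa)$, and $\kappa<s$. ∎

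**Proof of Theorem 1.** Each iterate minimizes $G$ over its own support, and $G$ strictly decreases. No support can repeat, so the algorithm stops. It remains to count the iterations.

Let $\beta$ be an iterate at which it does not stop. Any point $\beta+v$ is a convex combination of the points $\beta\pm\|v\|_1e_j$. Convexity and (3) therefore give

$$Q(\beta+v)\le Q(\beta)+g\|v\|_1+\tfrac\kappa2\|v\|_1^2.$$

The restriction of $\beta$ to $B$ is feasible for (1), and its $\ell_1$ distance from $\beta$ is $m\tau\le kg$. Since $\kappa k<s$, it follows that $Q(\bar\beta)\le Q(\beta)+skg^2$. On the other hand, $\bar\beta-\beta$ is $s$-sparse, so (2) gives

$$Q(\bar\beta)\ge Q(\beta)-sg^2+\tfrac14\|\bar\beta-\beta\|^2.$$

Thus $\|\bar\beta-\beta\|^2\le8skg^2$. Some feature of $\bar F$ lies outside $B$, so

$$\bar\beta_{\min}\le\tau+\|\bar\beta-\beta\|\le4\sqrt{sk}\,g.$$

Let $D=G(\beta)-Q(\bar\beta)$. Since $0\le G(\beta)-Q(\beta)\le m\tau^2/2$, the bounds above give $|D|\le2skg^2$. By Lemma 4, the iteration lowers $D$ by at least

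$$\frac{|D|+\bar\beta_{\min}^2}{576s^3k}.$$

Initially $D=Q(0)-Q(\bar\beta)$. While $D\ge0$, the quantity $D+\bar\beta_{\min}^2$ shrinks geometrically. Once $D<0$, the quantity $\bar\beta_{\min}^2-D$ grows geometrically. Finally, (2) at $\bar\beta$ shows that $D\ge-s\eta^2/2$ at every iterate. Adding the lengths of the two phases gives the bound. ∎

## B Proofs of the Error Bounds

This section uses only that $|\bar F|=k$ and that $\bar\beta$ minimizes $Q$ among vectors supported in $\bar F$.

Let $\tau=\tau(\hat\beta)$, $u=\hat\beta-\nabla Q(\hat\beta)$ and $w_j=1-z_j$. On $\operatorname{supp}(\hat\beta)$, Lemma 2(a) gives $u_j=\operatorname{sgn}(\hat\beta_j)\max\{|\hat\beta_j|,\tau\}$. Elsewhere, the stopping rule gives $|u_j|\le(1+\alpha)\tau$. Consequently

$$\hat\beta_j=z_ju_j,\qquad z_j>0\Rightarrow|u_j|\ge\tau,\qquad w_j>0\Rightarrow|u_j|\le(1+\alpha)\tau.\tag{6}$$

This also holds if $\tau=0$, since then $\nabla Q(\hat\beta)=0$ and $\|\hat\beta\|_0<k$. Define

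$$\mathcal E=\sum_{j=1}^d\big[z_j(u_j-\bar\beta_j)^2+w_j\bar\beta_j^2\big]=\|\hat\beta-\bar\beta\|^2+\sum_{j=1}^dz_jw_ju_j^2.\tag{7}$$

Since the weights sum to $k$, the weight missing from $\bar F$ equals the weight outside it:

$$W:=\sum_{j\in\bar F}w_j=\sum_{l\notin\bar F}z_l.$$

The next lemma pairs these two masses.

**Lemma 5.** *Let $\eta'\ge0$ and $\gamma>0$, and put $\nu=\eta'/\gamma$. Suppose $\vartheta:=1-\alpha-\nu>0$. Let $R$ be the Euclidean norm of the $k$ largest numbers $(|\nabla_lQ(\bar\beta)|-\eta')_+$. Then, with $\bar\Delta$ as in Theorem 2,*

$$\sqrt{\mathcal E}\le\gamma\sqrt{\frac{2\nu\bar\Delta}{3\vartheta}}+\frac{2R}\vartheta.$$

*Proof.* Let $\bar u=\bar\beta-\nabla Q(\bar\beta)$. Both $\hat\beta$ and $\bar\beta$ lie in $\mathcal D_s$, and their difference is $s$-sparse. Adding (2) at the two points gives

$$\langle u-\bar u,\hat\beta-\bar\beta\rangle\le0.$$

For $j\in\bar F$ we have $\bar u_j=\bar\beta_j$, so the $j$th term of this inner product is

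$$z_j(u_j-\bar\beta_j)^2+w_j\bar\beta_j(\bar\beta_j-u_j).$$

For $l\notin\bar F$ the term is $z_lu_l(u_l+\nabla_lQ(\bar\beta))$. By Cauchy–Schwarz, together with $0\le z_l\le1$ and $\sum_l z_l=k$, these terms sum to at least

$$\sum_{l\notin\bar F}z_l|u_l|(|u_l|-\eta')-R\sqrt{\mathcal E}.$$

For $j\in\bar F$ and $l\notin\bar F$, put $\pi_{jl}=w_jz_l/W$, or $0$ if $W=0$. The row sums of $\pi$ are $w_j$ and its column sums are $z_l$. If $\pi_{jl}>0$, then $|u_j|\le(1+\alpha)|u_l|$ by (6). With $A=\sum_{j\in\bar F}z_j(u_j-\bar\beta_j)^2$, we obtain

$$A+\sum_{j,l}\pi_{jl}\,f(|\bar\beta_j|,|u_l|)\le R\sqrt{\mathcal E},\qquad f(b,x)=b^2+x^2-(1+\alpha)bx-\eta'x.\tag{8}$$

For $b,x\ge0$,

$$f(b,x)-\tfrac\vartheta2(b^2+x^2)=\big(1-\tfrac\vartheta2\big)(b-x)^2+\nu x(b-\gamma).$$

This is nonnegative if $b\ge\gamma$. Since $1-\vartheta/2\ge\nu$, it is always at least

$$\nu\big[(b-x/2)^2+\tfrac34x^2-\gamma x\big]\ge-\nu\gamma^2/3.$$

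Now $\mathcal E=A+\sum_{j,l}\pi_{jl}(\bar\beta_j^2+u_l^2)$, and the pairs with $|\bar\beta_j|<\gamma$ have total mass $\bar\Delta$. So (8) gives

$$\tfrac\vartheta2\mathcal E\le\tfrac13\nu\gamma^2\bar\Delta+R\sqrt{\mathcal E}.$$

Solving this quadratic inequality proves the lemma. ∎

**Proof of Theorem 2.** Take $\eta'=\eta=(1-\alpha)\gamma_*$ in Lemma 5. Then $R=0$, $\vartheta=(1-\alpha)(1-\gamma_*/\gamma)>0$ and $2\nu/(3\vartheta)=c_\gamma$. Hence

$$\mathcal E\le c_\gamma\gamma^2\bar\Delta,\qquad W\le\bar\Delta+\mathcal E/\gamma^2\le(1+c_\gamma)\bar\Delta.\tag{9}$$

The estimation bound follows from (7).

For the objective, (2) at $\hat\beta$ gives

$$2\big(Q(\hat\beta)-Q(\bar\beta)\big)\le\|\hat\beta-u\|^2-\|\bar\beta-u\|^2\le\sum_{j\in\bar F}w_ju_j^2-\sum_{l\notin\bar F}z_lu_l^2.$$

By (6), the first sum is at most $(1+\alpha)^2\tau^2W$, and the second lies between $\tau^2W$ and $\mathcal E$. The difference is therefore at most $(2\alpha+\alpha^2)\mathcal E\le3\alpha\mathcal E$.

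For the selection bound, match the elements of $\bar F-\hat F$ one-to-one with those of $\hat F-\bar F$. A matched pair $(j,l)$ has $z_l\ge z_j$, so $w_j+z_l\ge1$. Summing over the pairs gives $|\bar F-\hat F|\le2W$. ∎

**Proof of Corollary 2.** We have $\mathbb E\tilde\beta=\hat\beta$, and (6) gives $\operatorname{Var}(\tilde\beta_j)\le z_jw_ju_j^2/\kappa$. By (7), $\mathbb E\|\tilde\beta-\bar\beta\|^2\le\mathcal E$. Randomizing one coordinate at a time and applying (3) gives

$$\mathbb E\,Q(\tilde\beta)\le Q(\hat\beta)+\tfrac12\mathcal E\le Q(\bar\beta)+2\mathcal E.$$

Finally, $z_j\le\theta_j\le\kappa z_j$, so the expected numbers of missed and wrong features are at most $W$ and $\kappa W$. Now apply (9). ∎

## C Proofs of the Lower Bound

We return to general $\mu$. Lemma 6 builds, for each $k$-set $S$, a function in $\mathcal C$ with solution $\mathbf 1_S$. This function differs from a fixed quadratic only at points correlated with $\mathbf 1_S$. Lemma 7 shows that one query can expose only a few sets.

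Since $\rho_\infty<\mu$, we can fix a rational $\rho'$ with $\max\{0,\rho_\infty\}<\rho'<\min\{\rho,\mu\}$. For a rational $\epsilon\in(0,0.1]$, put

$$c=L-\rho',\qquad a=L-2L\epsilon,\qquad M=c(1+1/\epsilon),\qquad\eta_0=a-c(1-\epsilon)^2.$$

Take $\epsilon$ small enough that

$$\rho'>5L\epsilon,\qquad L-c(1-1/r)-6L\epsilon\ge\mu,\qquad0<\eta_0<\min\{\rho,\mu\}.\tag{10}$$

This is possible because $\rho'>\rho_\infty$ is equivalent to $L-c(1-1/r)>\mu$, and $\eta_0\to\rho'$ as $\epsilon\to0$. Let $\mathbf 1$ be the all-ones vector, and define

$$\omega_S=\mathbf 1_S/\sqrt k,\qquad\psi_S(\beta)=\big(\langle\omega_S,\beta\rangle-\epsilon\|\beta\|\big)_+,$$

$$Q_0(\beta)=\frac a2\|\beta\|^2+\frac M{2k}\langle\mathbf 1,\beta\rangle^2-(M+\eta_0)\langle\mathbf 1,\beta\rangle,\qquad Q_S=Q_0-\frac c2\psi_S^2.$$

**Lemma 6.** *If $k\ge\max\{r,M/(L\epsilon)\}$, then $Q_S\in\mathcal C$, and its solution is $\mathbf 1_S$.*

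*Proof.* The function $\psi_S^2/2$ is continuously differentiable, and its gradient vanishes where $\psi_S=0$. On a line with direction $v$, the set $\{\psi_S>0\}$ is an interval. On that interval, with $n=\beta/\|\beta\|$, the second derivative of $\psi_S^2/2$ is

$$\langle\omega_S-\epsilon n,v\rangle^2-\epsilon\frac{\psi_S(\beta)}{\|\beta\|}\big(\|v\|^2-\langle n,v\rangle^2\big).$$

This lies between $-\epsilon\|v\|^2$ and $\langle\omega_S,v\rangle^2+3\epsilon\|v\|^2$, as does the value $0$ taken outside the interval. So, except at no more than two points of the line, the second derivative $Q_S''$ satisfies

$$(a-3c\epsilon)\|v\|^2-c\langle\omega_S,v\rangle^2\ \le\ Q_S''-\tfrac Mk\langle\mathbf 1,v\rangle^2\ \le\ (a+c\epsilon)\|v\|^2.\tag{11}$$

The left side is at least $(\rho'-5L\epsilon)\|v\|^2$, so $Q_S$ is convex. For $v=e_j$ we get $Q_S''\le a+c\epsilon+M/k\le L$, which gives (3).

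For (2), let $v$ be supported in a set $J$ of size $s$, and let $\ell=|S\cap J|\le k\le s/2$. The restriction of $\omega_S$ to $J$ is $\frac{\ell}{s\sqrt k}\mathbf 1_J$ plus a vector of squared norm

$$\frac\ell k\Big(1-\frac\ell s\Big)\le1-\frac ks\le1-\frac1r.$$

Therefore $|\langle\omega_S,v\rangle|\le\sqrt{1-1/r}\,\|v\|+|\langle\mathbf 1,v\rangle|/\sqrt k$, and

$$\langle\omega_S,v\rangle^2\le(1-1/r+\epsilon)\|v\|^2+(1+1/\epsilon)\langle\mathbf 1,v\rangle^2/k.$$

Substituting into (11) and using (10) gives $Q_S''\ge\mu\|v\|^2$, which proves (2).

Finally,

$$\nabla Q_S(\mathbf 1_S)=\big(a-c(1-\epsilon)^2\big)\mathbf 1_S-\eta_0\mathbf 1.$$

This is $0$ on $S$ and $-\eta_0$ elsewhere. If $\beta$ is supported in a $k$-set $F\ne S$, then (2) gives

$$Q_S(\beta)-Q_S(\mathbf 1_S)\ge\tfrac12(\mu-\eta_0^2/\mu)\,|S-F|>0.$$

By (2), $\mathbf 1_S$ is also the only minimizer supported in $S$. So it is the unique solution, and $\eta=\eta_0\le\rho$. ∎

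Identify the $d=kq$ coordinates with pairs $(x,x')$, where $x$ ranges over $k$ fixed elements of $\mathbb F_q$ and $x'\in\mathbb F_q$. Put $\epsilon_1=\epsilon^2/\sqrt r$ and $K=\lfloor\epsilon_1^2k/4\rfloor$. Let $\mathcal S$ consist of the graphs of the $q^{K+1}$ polynomials of degree at most $K$.

**Lemma 7.** *For any unit vector $v$, at most $2/\epsilon_1^2$ sets $S\in\mathcal S$ satisfy $\langle\omega_S,v\rangle>\epsilon_1$.*

*Proof.* Distinct graphs share at most $K$ points, so $\langle\omega_S,\omega_{S'}\rangle\le\epsilon_1^2/4$. If $N$ sets satisfy the inequality, then summing their vectors gives

$$N^2\epsilon_1^2\le\Big\|\sum\omega_S\Big\|^2\le N+N^2\epsilon_1^2/4.$$

Hence $N\le4/(3\epsilon_1^2)$. ∎

**Proof of Theorem 3.** *Part 1.* Draw $S$ uniformly from $\mathcal S$ and present $Q_S$. Fix the algorithm's random choices, and consider its run on $Q_0$, cut off after $T$ queries. Call $S$ *exposed* if $\psi_S$ is positive at a queried point, at some point of a queried subspace, or at the output.

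By Lemma 7, each point query and the output expose at most $2/\epsilon_1^2$ sets. A subspace query $J$ exposes $S$ only if $|S\cap J|>\epsilon^2k$. In that case $\langle\omega_S,\mathbf 1_J/\sqrt{|J|}\rangle>\epsilon_1$, so the same bound applies.

If $S$ is not exposed, the run on $Q_S$ is identical to the run on $Q_0$. Its output then has $\langle\omega_S,\hat\beta\rangle\le\epsilon\|\hat\beta\|$, so

$$\|\hat\beta-\mathbf 1_S\|^2\ge\|\hat\beta\|^2-2\epsilon\sqrt k\,\|\hat\beta\|+k\ge(1-\epsilon^2)k\ge0.99k.$$

The success probability is therefore at most $2(T+1)\epsilon_1^{-2}q^{-K-1}$. Since $q\ge\sqrt d$, this proves part 1.

*Part 2.* We use two published results.

- **Guruswami and Sudan (1999).** Given nonnegative integer weights $n_j$ on points of $\mathbb F_q^2$, one can list all polynomials of degree at most $K$ whose graph has total weight greater than $(K\sum_jn_j^2)^{1/2}$, in time polynomial in $q$ and $\sum_jn_j$.
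- **Valiant and Vazirani (1986).** If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every formula that has exactly one, then NP = RP.

Take a formula with at most one satisfying assignment. Choose $k$ linear in its size so that $K+1$ is at least the number of variables, and choose a prime $q\in[k,2k]$. Encode each assignment as the polynomial whose coefficients are its bits. Let $Q=Q_S$ if $S$ encodes the satisfying assignment, and let $Q=Q_0$ if there is none.

This function can be evaluated without knowing the assignment. At $\beta=0$, its value and gradient are those of $Q_0$. At a rational $\beta\ne0$, set

$$H=\lfloor2\sqrt k/\epsilon\rfloor+1,\qquad n_j=\big\lfloor H(\beta_j)_+/\|\beta\|_\infty\big\rfloor,\qquad H'=H\|\beta\|/\|\beta\|_\infty\ge H.$$

Any $S\in\mathcal S$ with $\psi_S(\beta)>0$ satisfies

$$\sum_{j\in S}n_j>\epsilon\sqrt k\,H'-k>\tfrac\epsilon2\sqrt k\,H'\ge\Big(K\sum_jn_j^2\Big)^{1/2}.$$

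The decoder therefore lists all such sets in polynomial time. If a listed set $S$ encodes a satisfying assignment, evaluate $Q_S$ and its gradient. Otherwise evaluate $Q_0$ and its gradient. In both cases the result agrees with $Q$ at $\beta$.

When the formula is satisfiable, $Q\in\mathcal C$ by Lemma 6, and interpolation recovers the assignment from $\bar F=S$. A polynomial-time algorithm for finding $\bar F$ would thus imply NP = RP. ∎
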